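\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\algoname}{\textsf{SquareCB.Submodular}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\util}{\boldsymbol{u}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\Regsq}{\mathsf{Reg_{sq}}}
\newcommand{\Reg}{\mathsf{R}}

\title{On Submodular Contextual Bandits and Signed Mixtures}
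\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit contextual bandits with monotone submodular rewards and time-varying matroid constraints, where the learner picks $k$ out of $A$ items on each of $n$ rounds. Foster and Rakhlin proved that, given a regression oracle with regret $\Regsq$, Inverse Gap Weighting around a local optimum has regret $\cO(k\sqrt{k(A-k)\,n\Regsq})$ against half of the optimum. We give a short, self-contained proof for the same algorithm under the same assumptions. Half of the optimum is at most the reward of a \emph{signed} mixture of neighboring sets, and the algorithm competes with that mixture directly. Approximate local optimality for the true reward is never needed. With a different tuning, the proof improves the bound by a factor $\sqrt{k}$. The same argument gives their $(1-e^{-1})$ guarantee for $\epsilon$-Greedy.
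\end{abstract}

\section{Introduction}

This note gives a simpler proof of the main result of Foster and Rakhlin \cite{FR21}, whose setting is the following. Fix integers $1\le k<A$. At each time $t=1,\ldots,n$, Nature reveals a context $x_t$ and a matroid $\cM_t$ on $[A]=\{1,\ldots,A\}$, both of which may depend on the past. The learner draws an independent set $S_t$ with $|S_t|\le k$ and receives a reward $r_t\in[0,1]$ with conditional mean $f_t(S_t)$, where $f_t=\util^*(\cdot,x_t)$. The unknown $\util^*$ lies in a known class $\cF$ of $[0,1]$-valued functions that are monotone and submodular in their first argument. If $S_t^*$ maximizes $f_t$ over the feasible sets, the regret with factor $c\in[0,1]$ is
\begin{align}
    \Reg_c=\sum_{t=1}^n \big(c\, f_t(S_t^*)-f_t(S_t)\big).
\end{align}
As in \cite{FR21}, each $\cM_t$ has an independent set of size $k$. After discarding the larger independent sets, which are infeasible, we may take $\cM_t$ to have rank $k$ and, by monotonicity, $S_t^*$ to be a base.

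The main result \cite[Proposition 1]{FR21} bounds $\Reg_{1/2}$ for the algorithm \algoname, which finds a local optimum $B_t$ of an estimate of $f_t$ and samples a set near it by Inverse Gap Weighting. The original proof, the only one we know of, has four stages. It first bounds the regret to the best neighbor of $B_t$, using a minimax lemma and a Freedman-type inequality from \cite{FR20}. It deduces that $(B_1,\ldots,B_n)$ is a joint approximate local optimum of $(f_1,\ldots,f_n)$. It then shows that such tuples are globally good. Finally, it uses the first stage again, with a second martingale inequality, to return to the sets actually played.

We bypass both the regret to the best neighbor and the joint local optimum. Around \emph{any} base, locally optimal or not, there are weights that sum to one and give reward at least half of the optimum. One of the weights may be negative. This does no harm, because the estimation error is controlled through the squares of the weights. We can therefore compare the algorithm with this signed mixture in a single step, and one exponential moment bound finishes the proof. No result on bandits and no martingale inequality is quoted. Since the estimation error is paid once, and not once for each of $k$ swaps, the bound also improves. The second regret bound of \cite{FR21}, which has a separate analysis there, follows by changing the weights.

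\paragraph{Prior work}
Both algorithms are those of \cite{FR21}. Inverse Gap Weighting is due to Abe and Long \cite{AL99}, and the cancellation of estimated gaps against inverse probabilities comes from the analysis of \textsf{SquareCB} \cite{FR20}. Charging each round's regret to its estimation error is the principle developed in \cite{FR20,FKQR21}; see \cite{QZ26} for combinatorial actions with semi-bandit feedback. Our use of $e^y\le 1+y+y^2$ is the usual step in proofs of Bernstein-type inequalities, as in \cite{BLLRS11}. Signed combinations of the rewards of feasible sets serve to build unbiased estimates in non-contextual bandits \cite{NGWSB21,QA26}. Here they appear only in the analysis.

The two structural inequalities are known, and we prove them for completeness. Lemma~\ref{lem:swap} underlies the classical analysis of local search \cite{FNW78,LMNS09}. We obtain it by induction from Brualdi's symmetric exchange \cite{Bru69}, in the manner familiar from valuated matroids \cite{Mur96}. Lemma~\ref{lem:FW} is due to Filmus and Ward \cite{FW14}, and the integration in our proof of it also appears in the continuous setting \cite{ZDCHY22}. What we add is the use of these inequalities as signed comparators in the regression-based regret analysis.

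Section~\ref{sec:structure} states the structural inequalities, Section~\ref{sec:algos} treats the two algorithms, and Section~\ref{sec:examples} plugs in specific oracles. The whole proof of the main result consists of Lemma~\ref{lem:swap}, Lemma~\ref{lem:signed} and the calculation following Proposition~\ref{prop:main}.

\section{Structure of Local Neighborhoods}
\label{sec:structure}

Fix a matroid of rank $k$ on $[A]$. Write $S+a=S\cup\{a\}$, $S-a=S\setminus\{a\}$ and $f(a\mid S)=f(S+a)-f(S)$. The neighborhood $\cB(B)$ of a base $B$ consists of $B$ and all bases $B-b+a$ with $b\in B$, $a\notin B$. Its size is at most
\[
    K=k(A-k)+1,
\]
and we note that $K\ge k+1$. A base is a \emph{local optimum} of a function if it maximizes that function over its own neighborhood.

\begin{lemma}
\label{lem:swap}
Let $B,T$ be bases and $m=|T\setminus B|$. There are enumerations $T\setminus B=\{a_1,\ldots,a_m\}$ and $B\setminus T=\{b_1,\ldots,b_m\}$ such that each $B^i=B-b_i+a_i$ is a base and every submodular $f$ satisfies
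\begin{align}
    \label{eq:swap}
    f(B\cup T)+f(B\cap T)\le 2f(B)+\sum_{i=1}^m\big(f(B^i)-f(B)\big).
\end{align}
\end{lemma}

The sets $B,B^1,\ldots,B^m$ are distinct, since $B^i\setminus B=\{a_i\}$. If $f$ is also nonnegative and monotone, the left side of \eqref{eq:swap} is at least $f(T)$.

The rest of this section is needed only for the factor $1-e^{-1}$. For a base $S$ and a set function $f$, the potential of \cite{FW14} is\footnote{These are the weights of \cite{FW14}. The exponent $j-1$ is misprinted in \cite{FR21}.}
\begin{align}
    \cT f(S)=\sum_{\emptyset\ne Q\subseteq S}w_{|Q|}f(Q),\qquad
    w_j=\int_0^1\frac{e^z}{e-1}\,z^{j-1}(1-z)^{k-j}\,dz .
\end{align}
Thus $\cT f(S)=\tau\,\En_{Q\sim\cD_S}f(Q)$, where $\cD_S$ gives probability $w_{|Q|}/\tau$ to each nonempty $Q\subseteq S$, and
\begin{align}
    \label{eq:tau}
    \tau=\int_0^1\frac{e^z}{e-1}\cdot\frac{1-(1-z)^k}{z}\,dz\le\frac{H_k}{1-e^{-1}},\qquad H_k=\sum_{j=1}^k\frac1j .
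\end{align}

\begin{lemma}[\cite{FW14}]
\label{lem:FW}
In the notation of Lemma~\ref{lem:swap}, every nonnegative monotone submodular $f$ satisfies
\begin{align}
    (1-e^{-1})f(T)\le f(B)+(1-e^{-1})\sum_{i=1}^m\big(\cT f(B^i)-\cT f(B)\big).
\end{align}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\section{Contextual Bandit Algorithms}
\label{sec:algos}

On round $t$, both algorithms obtain an estimate $\fhat_t$ of $f_t$ from an online regression oracle and use it to form the distribution $p_t$ of $S_t$. The estimate need not be submodular. Its values lie in $[0,1]$, which clipping ensures without increasing any square loss. We write $\En_t$ for expectation given everything that precedes the sampling on round $t$, including $x_t$, $\cM_t$, $\fhat_t$ and $p_t$.

\subsection{\textsf{SquareCB} against a signed mixture}

We allow both forms of the oracle assumption of \cite{FR21}.

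\begin{assumption}
\label{assm:oracle}
On every adaptively chosen sequence with $|S_t|=k$, the oracle guarantees
\[
    \sum_{t=1}^n(\fhat_t(S_t)-r_t)^2-\min_{\util\in\cF}\sum_{t=1}^n(\util(S_t,x_t)-r_t)^2\le\Regsq ,
\]
or else, on every such sequence, it guarantees $\sum_{t=1}^n(\fhat_t(S_t)-f_t(S_t))^2\le\Regsq$.
\end{assumption}

Let $\xi_t=f_t(S_t)-\fhat_t(S_t)$. For the first form of the assumption, set
\[
    Z_t=(\fhat_t(S_t)-r_t)^2-(f_t(S_t)-r_t)^2=\xi_t\big(2r_t-f_t(S_t)-\fhat_t(S_t)\big),
\]
and for the second set $Z_t=\xi_t^2$. In either case,
\begin{align}
    \label{eq:Z}
    \En_t Z_t=\En_t\xi_t^2,\qquad |Z_t|\le 2|\xi_t|,\qquad \sum_{t=1}^nZ_t\le\Regsq .
\end{align}
Throughout, we fix a failure probability $\delta\in(0,1)$ and put
\[
    L=\Regsq+16\log(1/\delta).
\]

Given a distribution $p$ on sets, a \emph{signed mixture} is a real vector $q$, indexed by the support of $p$, whose entries sum to one. For any vector $v$ on this support we write
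\[
    \inner{v,f}=\sum_S v(S)f(S),\qquad \norm{v}_p^2=\sum_S\frac{v(S)^2}{p(S)},
\]
and $\one_S$ denotes the point mass at $S$. The mixtures in the next lemma need not be known to the learner.

\begin{lemma}
\label{lem:signed}
Fix $c\in[0,1]$, $\gamma\ge1$ and $D\ge0$. Suppose that on every round there is a signed mixture $q_t$ with
\begin{align}
    \label{eq:conditions}
    c\,f_t(S_t^*)\le\inner{q_t,f_t}
    \qquad\text{and}\qquad
    \inner{q_t-p_t,\fhat_t}+\frac2\gamma\norm{q_t}_{p_t}^2\le D .
\end{align}
Then, under \eqref{eq:Z}, we have $\Reg_c\le nD+\gamma L/4$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $g_t=c f_t(S_t^*)-f_t(S_t)\in[-1,1]$. Apply $ab\le \frac{2a^2}{\gamma p}+\frac{\gamma p b^2}{8}$ to each term of $\inner{q_t-p_t,f_t-\fhat_t}$. Since $\norm{q_t-p_t}_{p_t}^2=\norm{q_t}_{p_t}^2-1$, this gives
\[
    \En_t g_t\le\inner{q_t-p_t,f_t}
    \le\inner{q_t-p_t,\fhat_t}+\frac2\gamma\norm{q_t-p_t}_{p_t}^2+\frac\gamma8\En_t\xi_t^2
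    \le D-\frac2\gamma+\frac\gamma8\En_t\xi_t^2 .
\]
Now let $Y_t=\frac{g_t}{4\gamma}-\frac{Z_t}{16}$, so that $|Y_t|\le1$. By \eqref{eq:Z} and $(a+b)^2\le2a^2+2b^2$,
\[
    \En_tY_t\le\frac{D}{4\gamma}-\frac1{2\gamma^2}-\frac{\En_t\xi_t^2}{32},
    \qquad
    \En_tY_t^2\le\frac1{8\gamma^2}+\frac{\En_t\xi_t^2}{32}.
\]
As $e^y\le1+y+y^2$ for $|y|\le1$, we get $\En_te^{Y_t}\le e^{D/(4\gamma)}$, and hence $\En\exp(\sum_tY_t)\le e^{nD/(4\gamma)}$. By Markov's inequality, $\sum_tY_t\le\frac{nD}{4\gamma}+\log(1/\delta)$ with probability at least $1-\delta$. Multiply by $4\gamma$ and use $\sum_tZ_t\le\Regsq$.
\end{proof}

\begin{algorithm}[ht]
\caption{\algoname{} \cite{FR21}}\label{alg:igw}
\textbf{input:} $\gamma>0$.
\begin{algorithmic}[0]
    \For{$t=1,\ldots,n$}
    \State Given $x_t$ and $\cM_t$, find a base $B_t$ that is a local optimum of $\fhat_t$
    \State For $S\in\cB(B_t)\setminus\{B_t\}$, set $p_t(S)=1\big/\big(2|\cB(B_t)|+\gamma(\fhat_t(B_t)-\fhat_t(S))\big)$
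    \State Put the remaining probability on $B_t$
    \State Play $S_t\sim p_t$ and pass $(x_t,S_t,r_t)$ to the oracle
    \EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:main}
Let Assumption~\ref{assm:oracle} hold, and let the contexts and matroids be chosen adaptively. For every $\gamma>0$, with probability at least $1-\delta$, Algorithm~\ref{alg:igw} satisfies
\begin{align}
    \label{eq:main}
    \Reg_{1/2}\le\frac{4nkK}{\gamma}+\frac{\gamma L}{4}.
\end{align}
\end{proposition}

\begin{proof}
Since $\Reg_{1/2}\le n$, we may assume $\gamma\ge1$. Fix a round and drop the index $t$. Apply Lemma~\ref{lem:swap} to the algorithm's base $B$ and to $T=S^*$, and let
\[
    q=\one_B+\frac12\sum_{i=1}^m(\one_{B^i}-\one_B).
\]
By \eqref{eq:swap}, $\frac12f(S^*)\le\inner{q,f}$, which is the first condition in \eqref{eq:conditions}.

For the second, let $\Delta(S)=\fhat(B)-\fhat(S)$, which is nonnegative on $\cB(B)$. The definition of $p$ gives $p(B)\ge\frac12$, $p(S)\Delta(S)\le1/\gamma$ and $1/p(B^i)\le2K+\gamma\Delta(B^i)$. Since $p$ and $q$ both sum to one and the $B^i$ are distinct,
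\begin{align*}
    \inner{q-p,\fhat}=\inner{p-q,\Delta}&\le\frac K\gamma-\frac12\sum_{i=1}^m\Delta(B^i),\\
    \frac2\gamma\norm{q}_p^2=\frac{(m-2)^2}{2\gamma\,p(B)}+\sum_{i=1}^m\frac1{2\gamma\,p(B^i)}
    &\le\frac{(m-2)^2+mK}{\gamma}+\frac12\sum_{i=1}^m\Delta(B^i).
\end{align*}
The gaps cancel when the two lines are added. As $m\le k$ and $(m-2)^2\le(k+1)^2\le2kK$, the sum is at most $D=4kK/\gamma$. Lemma~\ref{lem:signed} now gives \eqref{eq:main}.
\end{proof}

With the tuning $\gamma\propto\sqrt{nk(A-k)/\Regsq}$ of \cite{FR21}, the bound \eqref{eq:main} reads
\[
    \Reg_{1/2}=\cO\left(\Big(k+\frac{\log(1/\delta)}{\Regsq}\Big)\sqrt{k(A-k)\,n\Regsq}\right).
\]
This is \cite[Proposition 1]{FR21}, with the dependence on $\delta$ made explicit.\footnote{The statement in \cite{FR21} suppresses $\delta$. In the proof there, the concentration term $16\log(2/\delta)$ should carry a factor $\gamma/4$ that the displays omit. That argument therefore gives a confidence term of order $k\gamma\log(2/\delta)$, compared with $4\gamma\log(1/\delta)$ in \eqref{eq:main}.} The choice $\gamma=4\sqrt{nkK/L}$ saves a factor $\sqrt k$:
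\begin{align}
    \label{eq:tuned}
    \Reg_{1/2}\le2\sqrt{nkKL}=\cO\big(k\sqrt{(A-k)\,nL}\big).
\end{align}

\begin{remark}
The guarantee with $c=1$ for modular rewards, noted in \cite[Remark 1]{FR21}, follows in the same way. The left side of \eqref{eq:swap} then equals $f(B)+f(T)$, so $q=\one_B+\sum_i(\one_{B^i}-\one_B)$ satisfies $f(S^*)\le\inner{q,f}$. If Lemma~\ref{lem:signed} is applied with $2\gamma$ in place of $\gamma$, the gaps cancel again and leave $(K+2(m-1)^2+2mK)/\gamma\le5kK/\gamma$. Hence $\Reg_1\le5nkK/\gamma+\gamma L/2$ with probability at least $1-\delta$.
\end{remark}

\subsection{The factor $1-e^{-1}$}

The second algorithm also plays proper subsets of bases, so the oracle must handle them.

\begin{assumption}
\label{assm:oracle2}
The guarantee of Assumption~\ref{assm:oracle} extends to sequences with $|S_t|\le k$.
\end{assumption}

\begin{algorithm}[ht]
\caption{$\epsilon$-Greedy \cite{FR21}}\label{alg:greedy}
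\textbf{input:} $\rho\in(0,1/2)$.
\begin{algorithmic}[0]
    \For{$t=1,\ldots,n$}
    \State Given $x_t$ and $\cM_t$, find a base $B_t$ that is a local optimum of $\cT\fhat_t$
    \State Set $p_t=(1-\rho)\one_{B_t}+\frac{\rho}{|\cB(B_t)|}\sum_{S\in\cB(B_t)}\cD_S$
    \State Play $S_t\sim p_t$ and pass $(x_t,S_t,r_t)$ to the oracle
    \EndFor
\end{algorithmic}
\end{algorithm}

The right side of Lemma~\ref{lem:FW} is again the reward of a signed mixture. Inserting this mixture into Lemma~\ref{lem:signed} gives the next bound, as we verify in Appendix~\ref{app:proofs}.

\begin{proposition}
\label{prop:greedy}
Let Assumption~\ref{assm:oracle2} hold, and let the contexts and matroids be chosen adaptively. For every $\rho\in(0,1/2)$, with probability at least $1-\delta$, Algorithm~\ref{alg:greedy} satisfies
\begin{align}
    \label{eq:greedy}
    \Reg_{1-1/e}\le\rho n+5kH_k\sqrt{nKL/\rho}.
\end{align}
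\end{proposition}

The tuning in \cite{FR21} is $\rho\asymp(kKH_k)^{2/3}(L/n)^{1/3}$. It makes \eqref{eq:greedy} of order $((A-k)k^2H_k)^{2/3}n^{2/3}L^{1/3}$, which is \cite[Proposition 2]{FR21}. The choice $\rho=(k^2H_k^2KL/n)^{1/3}$ gives the better bound
\[
    \Reg_{1-1/e}\le 6\rho n=\cO\big(kH_k^{2/3}(A-k)^{1/3}n^{2/3}L^{1/3}\big).
\]
If either prescription for $\rho$ is at least $1/2$, the corresponding bound follows from $\Reg_c\le n$.

\section{Examples}
\label{sec:examples}

For a finite class, the aggregating forecaster \cite[Section 3.5]{CL06} has $\Regsq=\cO(\log|\cF|)$, and \eqref{eq:tuned} becomes $\Reg_{1/2}=\cO\big(k\sqrt{(A-k)\,n\log(|\cF|/\delta)}\big)$.

Other oracles, such as the one for generalized linear models in \cite[Section 4.2]{FR21}, meet their guarantee only with probability $1-\delta'$. That guarantee enters only in the last sentence of the proof of Lemma~\ref{lem:signed}, so both propositions then hold with probability at least $1-\delta-\delta'$.

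\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Let $\Phi(T)$ be the left side of \eqref{eq:swap}. We use induction on $m$, starting from $\Phi(B)=2f(B)$.

If $m\ge1$, pick $a\in T\setminus B$ and let $C$ be the unique circuit in $B+a$. The set $C-a$ spans $a$ and $T-a$ does not, so some $b\in C-a$ lies outside the span of $T-a$. Then $b\in B\setminus T$, and both $B-b+a$ and $T'=T-a+b$ are bases. Since $B\cap T\subseteq B-b\subseteq B\cup T'$, submodularity gives
\[
    \Phi(T)-\Phi(T')=f(a\mid B\cup T')-f(b\mid B\cap T)
    \le f(a\mid B-b)-f(b\mid B-b)=f(B-b+a)-f(B).
\]
Set $(a_m,b_m)=(a,b)$ and apply the induction hypothesis to $B$ and $T'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:FW}]
List the elements of $B\cap T$ as $a_i=b_i$ for $m<i\le k$, and put $B^i=B$ for these $i$. Let $Q_z$ contain each element of $B$ independently with probability $z$, and let $h(z)=\En f(Q_z)$. For $Q\subseteq B-b_i$ we have $\mathbb{P}(Q_z-b_i=Q)=z^{|Q|}(1-z)^{k-1-|Q|}$. The subsets of $B-b_i$ contribute equally to $\cT f(B^i)$ and $\cT f(B)$, so for every $i\le k$,
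\begin{align*}
    \cT f(B^i)-\cT f(B)&=\sum_{Q\subseteq B-b_i}w_{|Q|+1}\big(f(Q+a_i)-f(Q+b_i)\big)\\
    &=\int_0^1\frac{e^z}{e-1}\,\En\big[f(a_i\mid Q_z-b_i)-f(b_i\mid Q_z-b_i)\big]\,dz .
\end{align*}
Monotonicity and submodularity give
\[
    \sum_{i=1}^kf(a_i\mid Q_z-b_i)\ge\sum_{i=1}^kf(a_i\mid Q_z)\ge f(T)-f(Q_z).
\]
The expectation defining $h$ is affine in the inclusion probability of each element, so the chain rule gives $h'(z)=\sum_{i=1}^k\En f(b_i\mid Q_z-b_i)$. Since $e^z(h+h')=(e^zh)'$,
\[
    \sum_{i=1}^m\big(\cT f(B^i)-\cT f(B)\big)\ge\int_0^1\frac{e^z}{e-1}\big(f(T)-h(z)-h'(z)\big)\,dz
    =f(T)-\frac{ef(B)-f(\emptyset)}{e-1}.
\]
Multiply by $1-e^{-1}$ and use $f(\emptyset)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
We may assume $L\le n$, since otherwise the bound exceeds $n$. Assumption~\ref{assm:oracle2} gives \eqref{eq:Z} as before. Fix a round, drop the index $t$, and let $c=1-e^{-1}$. Take $B^1,\ldots,B^m$ from Lemma~\ref{lem:swap} with $T=S^*$, and set
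\[
    q=\one_B+c\tau\sum_{i=1}^m(\cD_{B^i}-\cD_B).
\]
Lemma~\ref{lem:FW} states that $cf(S^*)\le\inner{q,f}$. Since $B$ is a local optimum of $\cT\fhat$, we have $\inner{q,\fhat}\le\fhat(B)$. Also $\inner{p,\fhat}\ge(1-\rho)\fhat(B)$, so $\inner{q-p,\fhat}\le\rho$.

If $\mu$ is any of the distributions $\one_B,\cD_B,\cD_{B^i}$, then $p\ge(\rho/K)\mu$ pointwise, and thus $\norm{\mu}_p^2\le K/\rho$. The triangle inequality and \eqref{eq:tau} give
\[
    \norm{q}_p\le(1+2kc\tau)\sqrt{K/\rho}\le V,\qquad\text{where } V=3kH_k\sqrt{K/\rho}.
\]
Lemma~\ref{lem:signed} with $\gamma=V\sqrt{8n/L}\ge1$ and $D=\rho+2V^2/\gamma$ yields $\Reg_c\le\rho n+V\sqrt{2nL}$. This implies \eqref{eq:greedy} because $3\sqrt2<5$.
\end{proof}

\begin{thebibliography}{NGWSB21}

\bibitem[AL99]{AL99}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.

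\bibitem[BLLRS11]{BLLRS11}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In \emph{AISTATS}, 2011.

\bibitem[Bru69]{Bru69}
R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bulletin of the Australian Mathematical Society}, 1:161--167, 1969.

\bibitem[CL06]{CL06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[FKQR21]{FKQR21}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[FNW78]{FNW78}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Mathematical Programming Study}, 8:73--87, 1978.

\bibitem[FR20]{FR20}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

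\bibitem[FR21]{FR21}
D.~P. Foster and A.~Rakhlin. On submodular contextual bandits. arXiv:2112.02165, 2021.

\bibitem[FW14]{FW14}
Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM Journal on Computing}, 43(2):514--542, 2014.

\bibitem[LMNS09]{LMNS09}
J.~Lee, V.~S. Mirrokni, V.~Nagarajan, and M.~Sviridenko. Non-monotone submodular maximization under matroid and knapsack constraints. In \emph{STOC}, 2009.

\bibitem[Mur96]{Mur96}
K.~Murota. Valuated matroid intersection I: Optimality criteria. \emph{SIAM Journal on Discrete Mathematics}, 9(4):545--561, 1996.

\bibitem[NGWSB21]{NGWSB21}
R.~Niazadeh, N.~Golrezaei, J.~R. Wang, F.~Susan, and A.~Badanidiyuru. Online learning via offline greedy algorithms: Applications in market design and optimization. In \emph{EC}, 2021.

\bibitem[QA26]{QA26}
C.~J. Quinn and V.~Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.

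\bibitem[QZ26]{QZ26}
H.~Qin and C.~Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

\bibitem[ZDCHY22]{ZDCHY22}
Q.~Zhang, Z.~Deng, Z.~Chen, H.~Hu, and Y.~Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In \emph{ICML}, 2022.

\end{thebibliography}

\end{document}
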